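\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The Hurwitz Condition Suffices for the Scalar-Gain Multivariable Super-Twisting Algorithm Exactly up to Three Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unit-vector control stabilizes $\dot x=Gu$, with $G$ constant, whenever $-G$ is Hurwitz. This paper determines the dimensions in which the same holds for the unitary multivariable generalized Super-Twisting algorithm with scalar gains $k_1,k_2$. With at most three inputs and constant $G$, the algorithm is globally finite-time stable for all sufficiently small $k_2/k_1^2$ if and only if $-G$ is Hurwitz. With four or more inputs, there is a matrix with $-G$ Hurwitz for which every choice of gains is unstable. The positive result holds in any dimension if $G$ has at most one pair of non-real eigenvalues. It is uniform over compact, possibly non-convex, sets of such matrices and admits perturbations whose derivative depends on the control. It extends locally to matrices that are Lipschitz in time and state, and globally to matrices that are Lipschitz functions of time alone when the algorithm includes its linear terms. The gain conditions contain one constant, which is shown to exist but is not computed.
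\end{abstract}
\begin{IEEEkeywords}
Sliding-mode control, Super-Twisting algorithm, Uncertain input matrix, Averaging.
\end{IEEEkeywords}

\section{Introduction}
Levant's Super-Twisting algorithm \cite{levant} uses a continuous control to reject Lipschitz perturbations exactly and in finite time. Building on the Lyapunov functions of \cite{osorio}, Nagesh and Edwards \cite{nagesh} extended it to several inputs by replacing the sign function with the unit vector. This \emph{unitary} algorithm, and the multivariable generalized Super-Twisting algorithm (MGSTA) of \cite{lopez}, were designed for a known input matrix $G$.

Uncertainty in $G$ has been admitted in stages. Symmetric positive definite matrices were treated in \cite{vidal}, and mildly non-symmetric ones in \cite{keijock}. Moreno, R\'ios, Ovalle and Fridman \cite{source}, whose setting is adopted here, let both $G$ and the perturbation depend on time and state. They require $G+G^T>0$ and a smallness condition on the uncertain part of $G$, and they propose less conservative estimates as future work. Matrix gains were studied for a componentwise algorithm in \cite{mathey}. For the unitary algorithm they can be computed from linear matrix inequalities over polytopes of full-rank matrices \cite{geromel,householder}.

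All these conditions are sufficient only. For first-order sliding modes the exact condition is known: the control $u=-kx/\|x\|$ stabilizes $\dot x=Gu$ if and only if $-G$ is Hurwitz \cite{baida,hsu}. Varying matrices are treated locally, with other controllers, in \cite{bartolini}. The works above leave undecided whether the MGSTA tolerates the same matrices as unit-vector control.

This paper shows that the answer depends on the number $n$ of inputs. For the unitary MGSTA with scalar gains and constant $G$:
\begin{enumerate}
\item If $n\le3$, the Hurwitz condition is necessary and sufficient for global finite-time stability at all small ratios $k_2/k_1^2$. The same holds for any $n$ if $G$ has at most one pair of non-real eigenvalues.
\item If $n\ge4$, there is a matrix that satisfies the Hurwitz condition and admits no stabilizing gains.
\end{enumerate}
Sufficiency is proved in a robust form, with one pair of gains for a whole compact set of matrices and with the perturbations of \cite{source}. The matrix may also vary. Unlike in \cite{source}, the variation must be Lipschitz, and the conclusion is local if $G$ depends on the state.

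Section~\ref{sec:ME} illustrates the difficulty and Section~\ref{sec:PS} fixes the setting. The results are stated in Section~\ref{sec:MR} and applied in Section~\ref{sec:EX}. Section~\ref{sec:CO} concludes. All proofs are in the Appendix.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $|\cdot|$ is the modulus of a complex number. A matrix $G$ is \emph{positive stable} if $-G$ is Hurwitz. The symbol $\oint$ denotes an integral over one period.

\section{Motivation Example}\label{sec:ME}
Suppose that a fault makes one of two actuators leak into the other channel, and that it is not known which one. The input matrix then belongs to
\begin{equation}\label{eq:leak}
\mathcal G=\{G_g,\ G_g^T:\ |g|\le\bar g\},\qquad G_g=\begin{bmatrix}1&g\\0&1\end{bmatrix}.
\end{equation}
All eigenvalues equal $1$, so unit-vector control works for every $\bar g$. For $\bar g\ge2$, however, the convex hull of $\mathcal G$ contains the singular matrix $\frac12(G_2+G_2^T)$. The polytopic designs \cite{geromel,householder} therefore do not apply. For the same reason, no constant precompensator gives all these matrices the positive definite symmetric part required in \cite{vidal,source}.

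One might try a large proportional gain and a classical singular perturbation argument. With its integral state frozen at $z$, the standard algorithm has the normalized form $\dot x=G_g(z-x/\|x\|^{1/2})$. For $z=e=[1,1]^T/\sqrt2$, the Jacobian at the equilibrium $x=e$ is $-G_g(I-\frac12ee^T)$. Its determinant is $1/2$ and its trace is $(g-6)/4$. For $g>6$ the equilibrium is repelling, and the fast motion tends to a periodic orbit.

Stability thus depends on whether the integrator, driven by such an oscillation, still moves in a useful direction on average.

\section{Problem Statement}\label{sec:PS}
The plant is $\dot x=f(t,x)+G(t,x)u$, with $x,u\in\R^n$. The controller is the MGSTA
\begin{gather}
u=-k_1\phi_1(x)+v,\qquad \dot v=-k_2\phi_2(x),\label{eq:MGSTA}\\
\phi_1(x)=\varphi(\|x\|)\frac{x}{\|x\|},\qquad \phi_2(x)=\varphi'(\|x\|)\phi_1(x),\qquad \varphi(r)=\alpha r^{q}+\beta r,\nonumber
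\end{gather}
where $k_1,k_2,\alpha>0$, $\beta\ge0$, $p\in(0,\frac12]$ and $q=1-p$. This is the controller of \cite{source} with nominal matrix $I$. The choice $p=\frac12$, $\beta=0$ gives the standard unitary algorithm. A constant precompensator can be absorbed in $G$.

As in \cite{source}, write $f=f_1+f_2$ and $z=v+G^{-1}f_2$. With $d_1=f_1$ and $d_2=\frac{d}{dt}(G^{-1}f_2)$, the closed loop is
\begin{equation}\label{eq:CL}
\dot x=G(t,x)\big(z-k_1\phi_1(x)\big)+d_1,\qquad \dot z=-k_2\phi_2(x)+d_2 .
\end{equation}

\begin{assumption}\label{A}
There are a compact set $\mathcal G\subset\R^{n\times n}$ and constants $\ell_t,\ell_x,\delta_1,\delta_2,\delta_3\ge0$ such that:
\begin{enumerate}
\item Each matrix in $\mathcal G$ is positive stable and has at most one pair of non-real eigenvalues, counted with algebraic multiplicity.
\item $G(t,x)\in\mathcal G$ and $\|G(t,x)-G(t',0)\|\le\ell_t|t-t'|+\ell_x\|x\|$ for all $t,t',x$.
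\item $\|d_1\|\le\delta_1\|\phi_1(x)\|$ and $\|d_2\|\le\delta_2\|\phi_2(x)\|+\delta_3\|\dot x\|$.
\end{enumerate}
\end{assumption}

For $n\le3$, condition 1) is just the Hurwitz condition. The term $\delta_3\|\dot x\|$ accounts for the algebraic loop studied in \cite{source}.

At $x=0$, set $\phi_1=0$ and read $\|\phi_2\|$ in condition 3) as its limit. That limit is $\alpha^2/2$ for $p=\frac12$, so Lipschitz perturbations are included. In \eqref{eq:CL}, $\phi_2(0)$ may be any vector whose norm does not exceed the limit. A solution is a locally absolutely continuous pair that satisfies \eqref{eq:CL} almost everywhere and is continued as long as it remains bounded. This includes Filippov solutions. The loop is called \emph{nominal} if $G$ is constant and $d_1=d_2=0$.

\section{Main Result}\label{sec:MR}
For $r>0$, let $\mathcal B_r=\{(x,z):\|x\|\le r,\ \|z\|\le k_1\varphi(r)\}$.

\begin{theorem}\label{T1}
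Let Assumption~\ref{A} hold. There is a constant $C\ge1$, depending only on $\mathcal G$ and $p$, with the following property. If $r>0$ and
\begin{equation}\label{eq:gains}
k_1\ge C\delta_1,\qquad C\Big(\delta_2+k_1\frac{\delta_3+\ell_t}{\alpha r^{-p}+\beta}\Big)\le k_2\le\frac{k_1^2}{C},\qquad C\ell_xr\le1,
\end{equation}
then every solution of \eqref{eq:CL} that starts in $\mathcal B_r$ remains in $\mathcal B_{Cr}$ and is identically zero after a time of at most $Ck_1r^p/(\alpha k_2)$.
\end{theorem}

The conditions on the gains are met by taking $k_2=k_1^2/C$ and $k_1$ large. If $\ell_x=0$ and $\beta>0$, then
\[
k_1\ge C\delta_1,\qquad C\big(\delta_2+k_1(\delta_3+\ell_t)/\beta\big)\le k_2\le k_1^2/C
\]
implies \eqref{eq:gains} for every $r$, so the finite-time stability is global. For $\beta=0$ it is global when $\ell_x=\ell_t=\delta_3=0$.

\begin{theorem}\label{T2}
Let $n\ge1$ and suppose that the constant matrix $G$ is not positive stable. Then, for all sufficiently small $k_2/k_1^2$, the origin of the nominal loop is not asymptotically stable.
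\end{theorem}

\begin{theorem}\label{T3}
For every $n\ge4$ and $p\in(0,\frac12]$ there is a positive stable $G\in\R^{n\times n}$, with exactly two pairs of non-real eigenvalues, such that the origin of the nominal loop is not Lyapunov stable for any $k_1,k_2,\alpha>0$ and $\beta\ge0$. If $\beta=0$, there are unbounded solutions that start arbitrarily close to the origin.
\end{theorem}

\begin{corollary}
Fix $p,\alpha,\beta$. Every positive stable $G\in\R^{n\times n}$ admits gains that stabilize the nominal loop if and only if $n\le3$. For $n\le3$, the nominal loop is globally finite-time stable for all sufficiently small $k_2/k_1^2$ if and only if $-G$ is Hurwitz.
\end{corollary}

The threshold arises as follows. After a change of time, the fast motion is a linear system driven by one non-negative scalar signal. A real mode preserves the sign of that signal, so the corresponding component of $z$ decays. A single complex mode can oscillate, but Lemma~\ref{L1} fixes the sign of the average that matters. Two complex modes in $1{:}2$ resonance can sustain an oscillation that reverses the integral action.

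\section{Examples}\label{sec:EX}
\subsection{An Academic Example}
In \cite{source}, the matrix $G=\left[\begin{smallmatrix}1&g(t)\\g(t)&1\end{smallmatrix}\right]$ with $|g|\le\bar g$ is certified numerically for $\bar g=0.23$, with no bound on $\dot g$. Its eigenvalues are $1\pm g$. If $g$ has a known Lipschitz constant and $\beta>0$, Theorem~\ref{T1} gives global finite-time stability for every $\bar g<1$. This range is maximal, since $G$ is singular at $g=1$.

\subsection{The Motivation Example}
The set \eqref{eq:leak} satisfies condition 1) for every $\bar g$. With $\beta>0$, one pair of gains therefore gives global finite-time stability for both faults, for given bounds on their size, their rate of change and the perturbations.

Some restriction on the variation of $G$ is unavoidable here. Since $[1,-1]G_2=-[1,-1]G_2^T$, unrestricted switching between $G_2$ and $G_2^T$ can keep $x_1-x_2$ from decreasing, whatever the control.

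\subsection{Mechanical Systems}
Computed-torque control with true inertia $M$ and nominal inertia $M_0$ gives the sliding variable the input matrix $G=M^{-1}M_0$. Its symmetric part can be indefinite, as it is for $M^{-1}=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ and $M_0=\operatorname{diag}(1,9)$. However, $G$ is similar to $M^{-1/2}M_0M^{-1/2}>0$. Condition 1) thus holds for any number of degrees of freedom whenever $M$ and $M_0$ range over compact sets of symmetric positive definite matrices, however large the inertia error. Conditions 2) and 3) must be checked on the operating region.

\section{Conclusions}\label{sec:CO}
The scalar-gain unitary MGSTA tolerates every constant input matrix that unit-vector control tolerates exactly when there are at most three inputs. In higher dimensions, failure requires two oscillatory modes, and two can be enough. The constant $C$ comes from a compactness argument, so a computable bound for it remains to be found. It also remains open which matrices with several oscillatory modes admit stabilizing gains.

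\appendix[Proof of the Main Result]
Auxiliary symbols are local to each proof. The Poincar\'e--Bendixson and unstable manifold theorems are used as in \cite{hartman}.

\subsection{An Inequality for a Forced Oscillator}
\begin{lemma}\label{L1}
Let $0<c<1$, $0<p\le\frac12$, and let $N$ be an inner-product norm on $\R^2$. Let $Y$ be a periodic $C^2$ function such that $(Y,Y')$ has finitely many zeros per period and $w:=Y''+2cY'+Y\ge0$. Then
\[
\oint Y\,d\tau>0\qquad\text{and}\qquad\oint Y\,N(Y,Y')^{-p}\,d\tau>0 .
\]
\end{lemma}
\begin{proof}
The free equation $y''+2cy'+y=0$ has no non-zero periodic solution. Hence $w\not\equiv0$ and $\oint Y=\oint w>0$. Put
\[
\omega=\sqrt{1-c^2},\qquad \kappa=\frac c\omega,\qquad g(\tau)=\frac{e^{-c\tau}\sin\omega\tau}{\omega},\qquad I_p=\int_0^\pi(\sin\sigma)^{-p}d\sigma .
\]
The function $I_p$ is increasing and convex in $p$, with $I_0=\pi$ and $I_{1/2}=\mathrm B(\frac14,\frac12)<5.25$. Thus $I_p-\pi\le4.3p$.

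\emph{Case 1: $\kappa\ge1$.} Define polar coordinates by $\omega Y=\rho\sin\theta$ and $Y'+cY=\rho\cos\theta$. Then
\begin{equation}\label{eq:polar}
\theta'=\omega-\frac w\rho\sin\theta,\qquad(\ln\rho+\kappa\theta)'=\frac{wY'}{\rho^2}.
\end{equation}
After multiplying $N$ by a constant, we have $\rho|\sin(\theta-\theta_0)|\le N\le\rho$ for some $\theta_0$.

Let $(\tau_1,\tau_2)$ be a maximal interval on which $Y<0$, and put $B=-Y'(\tau_1)$. On it $\theta\in(\pi,2\pi)$ and $\theta'\ge\omega$, so its length is at most $\pi/\omega$. Since $g\ge0$ on $[0,\pi/\omega]$, variation of constants gives $Y(\tau_1+\sigma)\ge-Bg(\sigma)$. Hence $B>0$ and $\omega|Y|\le B/(e\kappa)\le B/e$. Using also $\omega|Y|\le\rho$, we obtain
\[
\omega^2\int_{\tau_1}^{\tau_2}|Y|N^{-p}d\tau\le\int_{\tau_1}^{\tau_2}\frac{(\omega|Y|)^q\,\theta'}{|\sin(\theta-\theta_0)|^{p}}\,d\tau\le(B/e)^qI_p<3.2\,B^q .
\]

Let $\tau_0$ be the last zero of $Y'$ before $\tau_1$. On $(\tau_0,\tau_1)$ we have $Y>0>Y'$, and $\theta$ goes from $\operatorname{arccot}\kappa\le\pi/4$ to $\pi$. There \eqref{eq:polar} gives $\theta'\le\omega$ and $\rho\ge Be^{\kappa(\pi-\theta)}$. Since $q\kappa\ge\frac12$,
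\[
\omega^2\int_{\tau_0}^{\tau_1}YN^{-p}d\tau\ge\omega\int_{\tau_0}^{\tau_1}\rho^q\sin\theta\,d\tau\ge B^q\int_0^{3\pi/4}e^{\sigma/2}\sin\sigma\,d\sigma>3.5\,B^q .
\]
Different negative intervals give disjoint intervals $(\tau_0,\tau_1)$, so summation proves the claim. If there is no negative interval, the claim is immediate.

\emph{Case 2: $\kappa\le1$.} Let $y$ be the free solution with $(y,y')(0)=(Y,V)$, and define
\[
W(Y,V)=\int_0^\infty y\,N(y,y')^{-p}d\tau .
\]
This function is odd, homogeneous of degree $q$, continuous, and $C^1$ off the origin. It satisfies $YW_Y+VW_V=qW$ and $VW_Y-(2cV+Y)W_V=-YN^{-p}$. Therefore
\[
(V^2+2cYV+Y^2)W_V=R,\qquad R:=qVW+Y^2N^{-p}.
\]
Along the periodic function, $W'=-YN^{-p}+wW_V$, so $\oint YN^{-p}=\oint wW_V$. It suffices to prove that $R>0$ off the origin.

In $N$-orthonormal coordinates, $N(\xi)^{-p}=I_p^{-1}\int_0^\pi|\xi_1\cos\sigma+\xi_2\sin\sigma|^{-p}d\sigma$. Thus $N^{-p}$ is a mixture, with positive density, of the functions $|V-aY|^{-p}$, $a\in\R$. Since $R$ is linear in $N^{-p}$, Fubini's theorem reduces the claim to $N=|V-aY|$ with $a\ne0$, at points where $V\ne aY$.

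For this $N$, put $h=y'-ay$. It is a free solution with simple zeros, so $|h|^{-p}$ is locally integrable. A time shift by $\pi/\omega$ multiplies the integrand of $W$ by $-e^{-q\kappa\pi}$. Consequently $W(0,1)>0$.

As $R$ is even and homogeneous, it is enough to consider the arc $y=g$ on $[0,\pi/\omega]$. Here $R>0$ at both ends and where $y'=0$, and $R\to+\infty$ where $h\to0$. If $R\le0$ somewhere, then $R/|y'|$ has a non-positive local minimum at an instant where $y,y',h\ne0$.

Put $\eta=y'/y$ and $D=\eta^2+2c\eta+1>0$. Then $\eta'=-D$ and $\chi:=h'/h=\eta-D/(\eta-a)$. Differentiating $R/y'=qW+y|h|^{-p}/\eta$ gives
\[
\Big(\frac R{y'}\Big)'=y|h|^{-p}\frac{D}{\eta^2}\Big(1+\frac{p\eta}{\eta-a}\Big).
\]
At the minimum, therefore, $a=(1+p)\eta$ and $\chi=(D+p\eta^2)/(p\eta)$.

Shift time and rescale so that this instant is $\tau=0$ and $y(0)=1$, and let $\eta,D,\chi$ denote the values there. Comparing initial data gives $y=h'/h'(0)+(\eta+2c+1/\chi)g$. Moreover, $q\int_0^\infty h'|h|^{-p}d\tau=-h(0)|h(0)|^{-p}$. With $b=q\int_0^\infty g\,|h/h(0)|^{-p}d\tau$, it follows that
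\begin{equation}\label{eq:R}
|h(0)|^pR=1-\frac\eta\chi+b\Big(\eta^2+2c\eta+\frac\eta\chi\Big)=\frac{D}{D+p\eta^2}\Big[1+b\big((1+p)\eta^2+2c\eta\big)\Big].
\end{equation}

Write $h/h(0)=e^{-c\tau}\sin(\sigma_0-\omega\tau)/\sin\sigma_0$. Then
\[
c^2b=\frac{q\kappa^2|\sin\sigma_0|^p}{1+e^{-q\kappa\pi}}\int_0^\pi\frac{e^{-q\kappa\sigma}\sin\sigma}{|\sin(\sigma_0-\sigma)|^p}\,d\sigma>0 .
\]
Split $|\sin|^{-p}=1+(|\sin|^{-p}-1)$, and use $e^{-q\kappa\sigma}\sin\sigma\le1/(eq\kappa)$ in the second part. This gives
\[
c^2b\le\frac{q\kappa^2}{1+q^2\kappa^2}+\frac\kappa e(I_p-\pi)\le\frac12+1.6p<1+p .
\]
Since $(1+p)\eta^2+2c\eta\ge-c^2/(1+p)$, equation \eqref{eq:R} yields $R>0$, a contradiction.
\end{proof}

\subsection{The Averaged Integral Action}
The fast motion is averaged over its invariant measures, an approach due to Artstein and Vigodner \cite{artstein}.

For $\vartheta\in[0,1]$, let $\varphi^\vartheta$ and $\phi_i^\vartheta$ be the controller functions with $(\alpha,\beta)=(\vartheta,1-\vartheta)$. They satisfy
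\begin{equation}\label{eq:unif}
\varphi^\vartheta(r)\ge\min\{r,r^q\},\qquad\varphi^\vartheta(Lr)\le L\varphi^\vartheta(r)\ \ (L\ge1),\qquad\|\phi_2^\vartheta\|\le1+\|\phi_1^\vartheta\| .
\end{equation}
For any $(\alpha,\beta)$ and $r>0$, the value $\vartheta=\alpha r^q/\varphi(r)$ gives
\begin{equation}\label{eq:scale}
\phi_1(rx)=\varphi(r)\phi_1^\vartheta(x),\qquad\phi_2(rx)=\frac{\varphi(r)^2}{r}\phi_2^\vartheta(x).
\end{equation}

Fix $G\in\mathcal G$ and $P>0$ with $PG+G^TP=I$. For constant $z\ne0$, consider the frozen system
\begin{equation}\label{eq:fast}
\dot x=G\big(z-\phi_1^\vartheta(x)\big).
\end{equation}
Its solutions are unique, also through $x=0$. Indeed, two solutions with $x(0)=0$ both equal $tGz+o(t)$. On the segment between them the Jacobian is $O(|t|^{-p})$, which is integrable, so Gronwall's inequality applies. Thus \eqref{eq:fast} defines a flow, which depends continuously on $(z,\vartheta)$.

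Let $\mathcal A_\vartheta(z)$ be the convex set of averages $\int\phi_2^\vartheta\,d\nu$ over the compactly supported invariant probability measures $\nu$ of this flow. Such a measure has no atom at $0$, because $0$ is not an equilibrium. At a maximum of $x^TPx$ on its support, the derivative of $x^TPx$ vanishes. With \eqref{eq:unif}, this gives $\|\phi_1^\vartheta\|\le c_0\|z\|$ on the whole support, where $c_0$ depends only on $G$.

Hence $\|a\|\le1+c_0\|z\|$ for $a\in\mathcal A_\vartheta(z)$, and weak compactness shows that $\mathcal A$ has closed graph in $(z,\vartheta)$ for $z\neq0$. Consider the inclusion
\begin{equation}\label{eq:avg}
\frac{d\zeta}{ds}\in-\mathcal A_\vartheta(\zeta).
\end{equation}
Its right-hand side is locally bounded and convex-valued, with closed graph. A locally uniform limit of solutions with parameters $\vartheta_i\to\vartheta$ is therefore a solution for $\vartheta$, provided that it avoids $0$ \cite{aubin}.

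\begin{lemma}\label{L2}
For no $\vartheta\in[0,1]$ does \eqref{eq:avg} have a solution on $[0,\infty)$ with $\inf_s\|\zeta(s)\|>0$.
\end{lemma}
\begin{proof}
Along a bounded complete orbit of \eqref{eq:fast}, put $w=\|x\|/\varphi^\vartheta(\|x\|)$ and $d\tau=dt/w$. The zeros of $x$ are simple, so $1/w$ is locally integrable. Since $w$ is bounded, $\tau$ ranges over $\R$. In the new time,
\begin{equation}\label{eq:lin}
x'=G(wz-x),\qquad x(\tau)=\int_0^\infty Ge^{-G\sigma}z\,w(\tau-\sigma)\,d\sigma .
\end{equation}
In particular, the orbit lies in every $G$-invariant subspace that contains $z$.

Suppose that the lemma fails. Among all counterexamples, for all $\vartheta$, choose one that lies in a $G$-invariant subspace $S$ of least dimension.

\emph{Step 1: $G|_S$ has no real eigenvalue.} Otherwise there is a linear functional $l\ne0$ on $S$ with $lG=\lambda l$ and $\lambda>0$. By \eqref{eq:lin}, $l(x)$ has the sign of $l(z)$, and so does $l(a)$ for every $a\in\mathcal A_\vartheta(z)$. Hence $l(\zeta(s))$ converges, and $l$ can be constant along a solution only if it is zero.

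Choose $s_i\to\infty$ such that $\|\zeta(s)\|\ge\frac12\|\zeta(s_i)\|$ for $s\ge s_i$. Define $r_i$ by $\varphi^\vartheta(r_i)=\|\zeta(s_i)\|$. By \eqref{eq:scale}, the functions
\[
s\mapsto\zeta\big(s_i+s\,r_i/\varphi^\vartheta(r_i)\big)\big/\varphi^\vartheta(r_i)
\]
solve \eqref{eq:avg} for some parameters $\vartheta_i$. A subsequence converges to a solution of norm at least $\frac12$. The divisors are bounded below, so $l$ is constant along this limit. The limit thus lies in the invariant subspace $\ker l$, contradicting minimality.

By condition 1) of Assumption~\ref{A}, $S$ is a plane. Identify it with $\mathbb C$ so that $G$ is multiplication by $\lambda=|\lambda|(c+i\omega)$, with $c,\omega>0$. Rotate the identification so that the real line is a principal axis of the ellipse $\|x\|=1$. Then $\|\bar x\|=\|x\|$.

\emph{Step 2: a decreasing function.} Put $\kappa=c/\omega$ and $Y(x)=\re(x/z)-\kappa\im(x/z)$. In the time $|\lambda|\tau$, equation \eqref{eq:lin} gives
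\[
Y'=\im(x/z)/\omega,\qquad Y''+2cY'+Y=w\ge0 .
\]
Thus $\|x\|$ is an inner-product norm of $(Y,Y')$. On every periodic orbit, Lemma~\ref{L1} gives
\[
\oint Y(\phi_2^\vartheta(x))\,dt=\oint\big(\vartheta q\|x\|^{-p}+1-\vartheta\big)Y\,d\tau>0 .
\]
The only equilibrium $x^*(z)$ is a positive multiple of $z$, so $Y(\phi_2^\vartheta(x^*))>0$ as well.

By the recurrence and Poincar\'e--Bendixson theorems, every invariant measure is carried by the equilibrium and the periodic orbits. The ergodic theorem then gives $Y(a)>0$ for all $a\in\mathcal A_\vartheta(z)$. Consequently, for a continuous branch of the argument, $E=\ln|\zeta|-\kappa\arg\zeta$ has negative derivative almost everywhere along every solution in $S\setminus\{0\}$.

\emph{Step 3: no periodic orbits for real $z$.} Compare \eqref{eq:fast} with the rotated field $F_0(x)=i(z-\phi_1^\vartheta(x))$, as in \cite{duff}. If $x(t)$ is a trajectory of $F_0$, so is $\bar x(-t)$. A trajectory of $F_0$ that meets the real axis twice is therefore periodic.

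A periodic orbit $\Gamma$ of \eqref{eq:fast} would enclose $x^*$, and so would contain a real point $x_0$. Since $c>0$, the field $F_0$ crosses $\Gamma$ everywhere inward or everywhere outward. One half-trajectory of $F_0$ from $x_0$ thus stays strictly inside $\Gamma$, and it cannot meet the real axis again.

Along this half-trajectory, $\frac d{dt}\re x=\im\phi_1^\vartheta(x)$ has constant sign. On its limit set $\re x$ is constant and hence $\im x=0$, so it converges to $x^*$. The Jacobian of $\phi_1^\vartheta$ at $x^*$ is diagonal with positive entries, so that of $F_0$ has non-real eigenvalues. The half-trajectory must then spiral around $x^*$ and cross the real axis, a contradiction.

\emph{Step 4: $\arg\zeta$ is bounded.} Let $z_0\neq0$ be real. By Step 3, the only invariant measure at $z_0$ is the point mass at $x^*(z_0)$. The Jacobian of \eqref{eq:fast} there has negative trace and positive determinant. Hence a fixed open neighborhood $U$ of $x^*(z_0)$ lies in the basin of $x^*(z)$ for all $z$ near $z_0$.

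Suppose that other invariant measures existed for a sequence $z_i\to z_0$. Removing their atoms at $x^*(z_i)$ and normalizing gives invariant measures with no mass in $U$. A weak limit is an invariant measure at $z_0$ with no mass in $U$, which is impossible. Thus $\mathcal A_\vartheta(z)\subset(0,\infty)z$ on a neighborhood of $\R\setminus\{0\}$ in $S$. It follows that $\zeta$ either stays on the real axis or never meets it, so $\arg\zeta$ is bounded.

Since $E$ decreases, $\zeta$ is bounded. Since $\inf\|\zeta\|>0$, the function $E$ converges. A limit of translates $\zeta(s_i+\cdot)$, with $s_i\to\infty$, is then a solution along which $E$ is constant. This contradicts Step 2.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
\begin{lemma}\label{L3}
There is $C_0=C_0(\mathcal G,p)\ge1$ such that, if \eqref{eq:gains} holds with $C=C_0$, every solution that starts in $\mathcal B_r$ enters $\mathcal B_{r/2}$ within time $C_0k_1r/(k_2\varphi(r))$, without first leaving $\mathcal B_{C_0r}$.
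\end{lemma}
\begin{proof}
Suppose that for each integer $j\ge1$ the claim fails with $C_0=j$, for some data and some solution starting at $t=0$. Divide $x$ by $r$, divide $z$ by $k_1\varphi(r)$, and multiply $t$ by $k_1\varphi(r)/r$. Put $\epsilon_j=k_2/k_1^2\le1/j$. By \eqref{eq:gains} and \eqref{eq:scale}, the rescaled solution satisfies
\begin{align*}
\dot x_j&=G_j(t,x_j)\big(z_j-\phi_1^{\vartheta_j}(x_j)\big)+e_1,&\|e_1\|&\le\|\phi_1^{\vartheta_j}\|/j,\\
\dot z_j&=\epsilon_j\big(-\phi_2^{\vartheta_j}(x_j)+e_2\big),&\|e_2\|&\le\big(\|\phi_2^{\vartheta_j}\|+\|\dot x_j\|\big)/j .
\end{align*}
Moreover, $\|x_j(0)\|\le1$, $\|z_j(0)\|\le1$ and $\|G_j(t,x)-G_j(0,0)\|\le(\epsilon_jt+\|x\|)/j$. Pass to a subsequence with $\vartheta_j\to\vartheta$ and $G_j(0,0)\to G\in\mathcal G$.

\emph{Bounds.} Let $V=x_j^TPx_j$. For large $j$, and as long as $\|G_j-G\|\le1/(8\|P\|)$,
\begin{equation}\label{eq:V}
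\dot V\le-\|x_j\|\big(\tfrac12\varphi^{\vartheta_j}(\|x_j\|)-c_1\|z_j\|\big).
\end{equation}
Put $Z_j(t)=\max\{1,\sup_{[0,t]}\|z_j\|\}$. From \eqref{eq:V} and \eqref{eq:unif} we get $\varphi^{\vartheta_j}(\|x_j\|)\le c_2Z_j$, and then $\|\dot z_j\|\le c_3\epsilon_jZ_j$. The constants $c_i$ do not depend on $j$. Hence $Z_j(t)\le e^{c_3\epsilon_jt}$.

Fix $T>0$. For large $j$, these bounds keep $\|G_j-G\|$ strictly below the threshold above on $[0,T/\epsilon_j]$. The solutions are therefore uniformly bounded on that interval, and $G_j\to G$ uniformly along them. As the claim fails, for large $j$ they do not meet the set $\{\|x\|\le\frac12,\ \|z\|\le\frac12\}$ there, because this set lies in the rescaled $\mathcal B_{r/2}$.

\emph{The limit avoids zero.} Along a subsequence, $z_j(s/\epsilon_j)$ converges locally uniformly to a locally Lipschitz function $\zeta(s)$ on $[0,\infty)$. We claim that $\|\zeta\|\ge\eta:=\min\{\frac12,\frac1{8c_1}\}$. Otherwise $\|z_j\|\le\eta$ on intervals whose lengths tend to infinity. On them $\|x_j\|>\frac12$, so \eqref{eq:V} gives $\dot V\le-1/16$. This is impossible, since $V$ is non-negative and uniformly bounded there.

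\emph{The limit solves \eqref{eq:avg}.} Let $\zeta$ be differentiable at $s$. Choose $h_j\to0$ so slowly that $h_j/\epsilon_j\to\infty$ and the difference quotients of $z_j(\cdot/\epsilon_j)$ over $[s,s+h_j]$ tend to $\zeta'(s)$. On the window $[s/\epsilon_j,(s+h_j)/\epsilon_j]$, the function $x_j$ solves \eqref{eq:fast} with $z=\zeta(s)$, up to an error that tends uniformly to zero. By uniqueness, its pieces of any fixed length approach trajectories of \eqref{eq:fast} uniformly.

Every weak limit $\nu$ of the occupation measures of $x_j$ on these windows is therefore invariant. The functions $\phi_2^{\vartheta_j}$ are locally uniformly bounded and converge locally uniformly off $0$, and $\nu(\{0\})=0$. Averaging the equation for $z_j$ gives $\zeta'(s)=-\int\phi_2^\vartheta\,d\nu$. Thus $\zeta$ contradicts Lemma~\ref{L2}.
\end{proof}

A solution that starts in $\mathcal B_r$ never leaves $\mathcal B_{C_0r}$. Otherwise Lemma~\ref{L3} would fail at its last preceding visit to $\mathcal B_r$. Conditions \eqref{eq:gains} persist when $r$ decreases, so both statements apply to $2^{-i}r$ for every $i\ge0$. Since $r/\varphi(r)\le r^p/\alpha$, the successive entry times sum to at most $C_0k_1r^p/\big(\alpha k_2(1-2^{-p})\big)$. From then on the solution lies in every $\mathcal B_{2^{-i}C_0r}$, and so it is zero. Theorem~\ref{T1} follows with $C=C_0/(1-2^{-p})$.\hfill$\square$

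\subsection{Expanding Solutions}
Write $N=\|\cdot\|$ and $\varepsilon=qk_2/k_1^2$.

\begin{lemma}\label{L4}
Suppose that, for some $\gamma>0$, the system
\begin{equation}\label{eq:profile}
X'=-\frac\gamma qX+G\big(N(X)^pZ-X\big),\qquad Z'=-\gamma Z-\varepsilon N(X)^{-p}X
\end{equation}
has a periodic solution with $X$ nowhere zero. Then the origin of the nominal loop is not Lyapunov stable, for any $\alpha>0$ and $\beta\ge0$. If $\beta=0$, there are unbounded solutions that start arbitrarily close to it.
\end{lemma}
\begin{proof}
In the nominal loop, substitute
\[
d\tau=k_1\big(\alpha N(x)^{-p}+\beta\big)dt,\qquad x=\rho^{1/p}X,\qquad z=k_1\alpha\rho^{q/p}Z,\qquad\rho'=\frac{p\gamma}q\rho .
\]
With $\beta_0=\beta/\alpha$, this gives
\[
X'=-\frac\gamma qX+G\Big(\frac{N(X)^pZ}{1+\beta_0\rho N(X)^p}-X\Big),\qquad Z'=-\gamma Z-\varepsilon\Big(N(X)^{-p}+\frac{\beta_0\rho}q\Big)X .
\]
If $\beta=0$, this is \eqref{eq:profile}. The periodic solution then gives a solution $(x,z)$ that tends to $0$ as $\tau\to-\infty$ and is unbounded as $\tau\to\infty$.

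For general $\beta$, the system in $(X,Z,\rho)$ is smooth near the periodic solution, which lies in $\rho=0$. Let $T$ be the period. At the corresponding fixed point of the time-$T$ map, $d\rho$ is a left eigenvector with eigenvalue $e^{p\gamma T/q}>1$. Hence $d\rho$ does not vanish on the unstable subspace. The strong unstable manifold is tangent to that subspace, so it contains a point with $\rho>0$. The backward orbit of this point gives a non-zero solution $(x,z)$ that tends to the origin in backward time. This excludes Lyapunov stability.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
If $G$ is singular, all points $(0,z)$ with $z\in\ker G$ are equilibria. Otherwise, restrict the loop to an invariant line or plane on which $G$ is multiplication by $\lambda\neq0$, with $\re\lambda\le0$.

\emph{Case $\re\lambda<0$.} By equivalence of norms, there are $c_1,c_2>0$ such that
\[
\tfrac d{dt}|x|\ge2c_1k_1\varphi(|x|)-|\lambda z|,\qquad|\lambda\dot z|\le c_2k_2\varphi'(|x|)\varphi(|x|).
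\]
If $c_2k_2<c_1^2k_1^2$, the region $\{x\neq0,\ |\lambda z|\le c_1k_1\varphi(|x|)\}$ is forward invariant. In it $|x|$ grows without bound.

\emph{Case $\re\lambda=0$.} Rescaling $\tau,\gamma,\varepsilon$ in \eqref{eq:profile}, we may take $\lambda=-i$. With real unknowns $\kappa,\nu$, put $\gamma=\varepsilon q\kappa$, $\theta=(1+\varepsilon\nu)\tau$, $X=e^{i\theta}a$ and $Z=\varepsilon\zeta$. Then \eqref{eq:profile} becomes
\[
(1+\varepsilon\nu)\frac{da}{d\theta}=-\varepsilon\big[(\kappa+i\nu)a+ie^{-i\theta}N^p\zeta\big],\qquad(1+\varepsilon\nu)\frac{d\zeta}{d\theta}=-\gamma\zeta-N^{-p}e^{i\theta}a .
\]
Fix $a(0)=1$. Require that the bracket have zero mean on $[0,\pi]$ and that $\zeta(\pi)=-\zeta(0)$. Since \eqref{eq:profile} is odd, these conditions give a periodic solution.

At $\varepsilon=0$ the conditions form a non-singular affine system in $(\zeta(0),\kappa,\nu)$. Its solution has
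\[
\zeta(\theta)=\frac12\int_\theta^{\theta+\pi}\frac{e^{i\sigma}\,d\sigma}{N(e^{i\sigma})^{p}},\qquad\kappa=\frac1{2\pi}\int_0^\pi\!\!\int_0^\pi\frac{N(e^{i\theta})^p\sin\sigma}{N(e^{i(\theta+\sigma)})^p}\,d\sigma\,d\theta>0 .
\]
By the implicit function theorem, a solution with $\kappa>0$ exists for all small $\varepsilon$. Lemma~\ref{L4} completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}
It suffices to treat $n=4$, since $\operatorname{diag}(G,I)$ then serves for larger $n$. On the real vector space $\mathbb C^2$, define
\[
G=\delta I-i\Omega,\quad\Omega=\operatorname{diag}(1,2),\qquad N(x)^2=|x_1|^2+|x_2|^2+2\mu\re\big(\bar x_1x_2+x_1^2+ix_1x_2\big).
\]
For $0<\mu<\frac14$, $N$ is an inner-product norm. In an $N$-orthonormal basis it is the Euclidean norm, and $G$ is a real matrix with eigenvalues $\delta\pm i$ and $\delta\pm2i$. We choose first $\mu$ and then $\delta\in(0,1)$ so that Lemma~\ref{L4} applies for every $\varepsilon>0$.

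\emph{Step 1: the range $\varepsilon\ge2\delta$.} Try $X=(0,e^{i\nu\tau})$ and $Z=-\varepsilon X/(\gamma+i\nu)$. Then $N(X)=1$, and \eqref{eq:profile} reduces to
\[
(\gamma+i\nu)\big(\gamma/q+\delta+i(\nu-2)\big)+\varepsilon(\delta-2i)=0 .
\]
The imaginary part vanishes for $\nu=2(\gamma+\varepsilon)/(\gamma+\gamma/q+\delta)$. The real part is then $\gamma(\gamma/q+\delta)-\nu(\nu-2)+\varepsilon\delta$. It is negative at $\gamma=0$, where $\nu=2\varepsilon/\delta\ge4$, and it tends to $+\infty$ with $\gamma$. Hence it has a root $\gamma>0$.

\emph{Step 2: periodicity conditions for small $\varepsilon$.} Treat $h,\gamma$ as small parameters and $\kappa,\nu\in\R$ as unknowns. Put
\begin{equation}\label{eq:param}
\varepsilon=h\gamma,\qquad\delta=h\kappa-\gamma/q,
\end{equation}
and substitute $\theta=(1+h\nu)\tau$, $X=e^{i\Omega\theta}a$ and $Z=h\zeta$. Then \eqref{eq:profile} becomes
\begin{align*}
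(1+h\nu)\frac{da}{d\theta}&=-h\big[(\kappa+i\nu\Omega)a-(\delta-i\Omega)e^{-i\Omega\theta}N(X)^p\zeta\big],\\
(1+h\nu)\frac{d\zeta}{d\theta}&=-\gamma\big[\zeta+N(X)^{-p}X\big].
\end{align*}
Take $a(0)=(1,A)$ with $A\in\mathbb C\setminus\{0\}$. The solution is $2\pi$-periodic if both brackets have zero mean on $[0,2\pi]$. These are eight smooth real equations in the eight real unknowns $(A,\zeta(0),\kappa,\nu)$.

At $h=\gamma=0$, both $a$ and $\zeta$ are constant and $X=(e^{i\theta},Ae^{2i\theta})$. Let $w_j$ and $u_j$ be the coefficients of $e^{ij\theta}$ in the Fourier series of $N(X)^p$ and $N(X)^{-p}$, and put $B_j=w_j\bar u_j$. The equations become
\[
\zeta_j=-\bar u_ja_j,\qquad\kappa+ij\nu=ijB_j,\qquad j=1,2 .
\]
Eliminating $\zeta$, $\nu=\re B_1$ and $\kappa=-\im B_1$ leaves two real equations for $A$:
\begin{equation}\label{eq:A}
\re(B_1-B_2)=0,\qquad\im(B_1-2B_2)=0 .
\end{equation}
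A non-degenerate root of \eqref{eq:A} gives a non-degenerate root of all eight equations.

\emph{Step 3: a root with $\kappa>0$.} We have $N(X)^2=1+|A|^2+\mu\sigma(\theta)$, where
\[
\sigma=2\re\big(Ae^{i\theta}+e^{2i\theta}+iAe^{3i\theta}\big).
\]
The first two Fourier coefficients of $\sigma$ are $\sigma_1=A$ and $\sigma_2=1$. Those of $\sigma^2$ are $S_1=2\bar A+2iA$ and $S_2=A^2+2i|A|^2$. Put $m=p\mu/(2+2|A|^2)$. Up to reciprocal positive factors, which cancel in $B_j$, the binomial series gives
\[
w_j=m\sigma_j+\big(\tfrac12-\tfrac1p\big)m^2S_j+O(\mu^3),\qquad u_j=-m\sigma_j+\big(\tfrac12+\tfrac1p\big)m^2S_j+O(\mu^3).
\]
Hence $\re B_j=-m^2|\sigma_j|^2+O(\mu^3)$ and $\im B_j=m^3\im(\sigma_j\bar S_j)+O(\mu^4)$. Explicitly,
\[
\im B_1=m^3\big(2\im A^2-2|A|^2\big)+O(\mu^4),\qquad\im B_2=-m^3\big(\im A^2+2|A|^2\big)+O(\mu^4).
\]
All remainders are smooth in $(A,\mu)$. After division by $m^2$ and $m^3$, respectively, equations \eqref{eq:A} extend smoothly to $\mu=0$, where they read
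\[
1-|A|^2=0,\qquad4\im A^2+2|A|^2=0 .
\]
The root $A=e^{-i\pi/12}$ is non-degenerate, because $\cos(2\arg A)\ne0$. It therefore persists for small $\mu>0$, with $\kappa=\kappa_0:=3(p\mu/4)^3+O(\mu^4)>0$. Fix such a $\mu$.

\emph{Step 4: the range $0<\varepsilon\le2\delta$.} By the implicit function theorem, there is $h_0>0$ such that the equations of Step 2 have a smooth family of solutions for $0\le h,\gamma\le h_0$. We may assume that $X$ is nowhere zero and that $\kappa_0/2\le\kappa(h,\gamma)\le2\kappa_0$. It remains to solve \eqref{eq:param} for $h,\gamma>0$.

Consider $H=h\kappa(h,\gamma)-\gamma/q$ on the arc $h\gamma=\varepsilon$ from $(\varepsilon/h_0,h_0)$ to $(h_0,\varepsilon/h_0)$. At these two ends, respectively,
\[
H\le\frac{2\kappa_0\varepsilon}{h_0}-\frac{h_0}q\qquad\text{and}\qquad H\ge\frac{h_0\kappa_0}2-\frac{\varepsilon}{qh_0}.
\]
Fix $\delta\in(0,1)$ so small that, for all $\varepsilon\le2\delta$, the arc lies in $[0,h_0]^2$, the first bound is negative and the second exceeds $\delta$. Then $H=\delta$ at some point of the arc, where $h,\gamma>0$.

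Steps 1 and 4 cover every $\varepsilon>0$, and Lemma~\ref{L4} gives the theorem.\hfill$\square$

\end{document}
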